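# A Sharp Bernstein–von Mises Criterion for Hierarchical Spline U-MIDAS with Brownian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian U-MIDAS regressions smooth the lag profile with a spline prior, learn the amount of smoothing from the data, and report credible intervals for weighted averages of the profile. We determine which of these intervals are asymptotically exact and efficient when the profile is only square integrable. The regressors are Brownian increments over one period, the errors are independent of them, and the smoothing variance has an inverse-gamma prior. We impose polynomial growth conditions on the hyperprior scale and the number of lags $m$, which may exceed the sample size $T$. The Bernstein–von Mises property then holds at every profile if and only if the $L^2$ modulus of continuity $\omega$ of the weighting function satisfies $\int_{h^2}^h\omega(x)x^{-3/2}dx\to0$ as $h\to0$. The criterion does not depend on the order of the penalty. Weights with a jump, such as the late-quarter effect, violate it. Their worst-case posterior error has exact order $\log T/\sqrt T$, and at a generic profile their coverage tends to zero along a subsequence. For cubic penalties, we find the exact Sobolev smoothness of the profile that removes this failure. With fixed hyperparameters on unscaled second differences, the posterior is consistent if and only if $m=o(T^{4/3})$.

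**Keywords:** mixed-frequency data; smoothing splines; hierarchical priors; linear functionals; Bernstein–von Mises theorem.

**JEL classification:** C11; C14; C22.

## 1 Introduction

Mixed-data sampling (MIDAS) regressions explain a low-frequency outcome by many high-frequency lags (Ghysels et al., 2007). The unrestricted version, U-MIDAS, gives each lag its own coefficient (Foroni et al., 2015). With daily predictors and quarterly outcomes, some smoothing is needed. A common choice penalizes second differences of the coefficients (Shiller, 1973; Breitung and Roling, 2015), and Bayesian practice places a prior on the strength of the penalty (Koop and Poirier, 2004; Lang and Brezger, 2004).

Zhou, Chan and Zhu (2026) embed this regression in continuous time. They argue that linear summaries of the lag profile remain reliable even when individual lags are not. Their theory takes the smoothing parameter as deterministic and is stated for every square-integrable weighting function. Their applications use a hierarchical prior, under which the data choose the smoothing. That choice is driven by overall fit, and it need not keep the bias of a particular summary below its standard error.

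This paper characterizes the summaries for which it does. We work with Brownian regressors, a one-period lag window, and errors that are independent of the regressors but may be serially dependent and non-Gaussian.

We first give a condition on the weighting function alone. It is sufficient for the Bernstein–von Mises property at every square-integrable lag profile, provided the hyperprior does not force a number of degrees of freedom of order $T$. No smoothness of the profile and no rate of posterior contraction is needed. Under polynomial growth conditions, which include $m=2T$, the condition is also necessary. It is the same for every order of the penalty.

We then study weights with a jump, which lie just outside the condition. Under the same growth conditions, their posterior can be displaced by a multiple of $\log T$ standard errors, and by no larger order. For cubic penalties we find the exact smoothness of the profile that prevents this. With a fixed hyperprior on the continuous-time scale, two full derivatives are required.

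Finally, we draw three consequences for the sampler of Zhou, Chan and Zhu. With fixed hyperparameters, its posterior is consistent if and only if $m=o(T^{4/3})$. Its penalty ties the profile to zero at lag zero, so all three timing measures in their survey application violate our condition. At $m=2T$, however, these measures are valid at every profile of bounded variation, which agrees with the good coverage in their simulations.

Our results belong to the literature on posterior inference for functionals. Knapik et al. (2011) treat Gaussian priors with deterministic scaling. Bickel and Ritov (2003) and Ritov et al. (2014) show that a rate-optimal fit cannot be efficient for all linear functionals. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) give general sufficient conditions, together with examples in which an adaptive prior produces bias; see also Rosa (2026). The closest result is due to Ray (2017). In the white noise model, with a data-driven regularity parameter, he obtains a Bernstein–von Mises theorem that covers weights of Sobolev smoothness above $1/2$ at truths of positive smoothness. Agapiou and Castillo (2024) prove a related theorem for heavy-tailed priors at Hölder truths.

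The exponent $1/2$ is therefore known as a sufficient condition in a neighboring model. Our contribution is an exact criterion, valid at every square-integrable truth, in a random-design regression with unknown variances and possibly far more coefficients than observations.

Section 2 sets out the model and establishes posterior consistency. Section 3 states the main results, and Section 4 concludes. The appendices contain the proofs.

## 2 U-MIDAS with a Hierarchical Smoothing Prior

This section introduces the model and a class of priors that contains the cubic spline prior. It then determines when the posterior concentrates.

### 2.1 The Continuous-Time Model

Let $H=L^2([0,1];\mathbb R^J)$, with norm $\|\cdot\|$. Following Zhou, Chan and Zhu (2026), with the window set to one period, we consider

$$y_t=\alpha_0+\int_0^1\beta(s)^\top dX(t-s)+u_t,\qquad t=1,\dots,T,\qquad\beta\in H.$$

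The increments of $X$ are observed on $m$ equal bins per period.

**Assumption 1.** *The regressor satisfies $dX=\mu\,ds+\Sigma\,dW$, where $W$ is a standard Brownian motion of fixed dimension $J$ and $A=\Sigma\Sigma^\top$ is positive definite. The errors are independent of $W$, and $T^{-1}\sum_t(u_t-\bar u)^2\to\sigma^2\in(0,\infty)$ in probability. The number of bins $m=m_T$ tends to infinity.*

We give the intercept a flat prior. This amounts to projecting the data on $n=T-1$ orthonormal contrasts, which also removes the drift. The model becomes

$$y=Z\beta+u\in\mathbb R^n.$$

The rows of $Z$ are independent centered Gaussian functionals with covariance $\langle f,g\rangle_A=\int f^\top Ag$. Let $H_m$ be the step functions on the bins, and let $P_m$ be the orthogonal projection onto them. The working likelihood is $y\sim\mathcal N(Zb,vI_n)$, with $b=(b_1,\dots,b_J)\in H_m$.

### 2.2 Smoothing Priors

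Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of the scalar step functions, and let $\lambda_1\ge\dots\ge\lambda_m>0$. Both may depend on $m$. The prior is

$$b_j=\sum_{k=1}^m(\rho_j\lambda_k)^{1/2}g_{jk}\varphi_k,\qquad g_{jk}\sim\mathcal N(0,1),\quad\rho_j\sim\mathcal{IG}(a,\nu),\quad v\sim\mathcal{IG}(a_0,b_0).$$

These variables are independent, and among the hyperparameters only $\nu$ may depend on $T$. Write $\Pi_k$ for the projection onto $\varphi_1,\dots,\varphi_k$ and $\|f\|_{\rm pen}^2=\sum_k\langle f,\varphi_k\rangle^2/\lambda_k$. Both are applied coordinatewise to vector functions.

Two cubic penalties are of particular interest. For a step function with values $f_1,\dots,f_m$, they are

$$\begin{aligned}\text{(pinned)}\quad\|f\|_{\rm pen}^2&=m^3\Big\{f_1^2+f_2^2+\sum_{i\ge3}(f_i-2f_{i-1}+f_{i-2})^2\Big\},\\ \text{(free)}\quad\|f\|_{\rm pen}^2&=\|f\|^2+m^3\sum_{i\ge3}(f_i-2f_{i-1}+f_{i-2})^2.\end{aligned}$$

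The coefficient prior in the sampler of Zhou, Chan and Zhu is the pinned one. In their notation, $\rho_j=m^3\tau_j^2$ and $\nu=m^3b_\tau$. We call it the *unscaled prior* when their hyperparameters $(a_\tau,b_\tau)$ are held fixed.

For $f\in L^2[0,1]$, define the modulus of continuity

$$\omega(f,h)=h\|f\|+\sup_{0<x\le h}\Big(\int|f(s)-f(s-x)|^2ds\Big)^{1/2}.$$

In the *free* version the integral runs over $[x,1]$. In the *pinned* version it runs over $[0,1]$, with $f=0$ to the left of zero.

**Assumption 2.** *We have $\inf_T\nu>0$. For some $q>1/2$ and one version of $\omega$, the following hold uniformly in $m$ and $k\le m$:*

1. *$\lambda_k\asymp k^{-2q}$;*
2. *$\|f-\Pi_kf\|\le C\omega(f,1/k)$ for all $f\in L^2[0,1]$;*
3. *$\omega(\Pi_kf,h)\le Ckh\|f\|$ for all $f\in L^2[0,1]$ and $1/m\le h\le1$.*

Parts 2 and 3 are the Jackson and Bernstein inequalities for the basis. Lemma 1 verifies parts 1–3 for both cubic penalties, with $q=2$ and the corresponding modulus.

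### 2.3 Posterior Consistency

Two quantities measure the amount of smoothing:

$$\kappa_j=(n\rho_j)^{1/(2q)},\qquad K=(n\nu)^{1/(2q+1)}.$$

The frequency $\kappa_j$ is the point at which the prior variance of a coefficient falls to the order of its sampling variance. The hyperprior forces $\kappa_j$ to be at least of order $K$ (Lemma 3).

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *If $K=o(T)$, the posterior of $(b,v)$ is consistent for $(\beta,\sigma^2)$ at every $\beta\in H$.*
2. *If $m\ge2n$, there is $c>0$ such that the posterior probability of a ball of radius $c\sqrt\nu\,T^{-q}$ tends to zero, uniformly over its center and over the data.*

*In particular, the unscaled prior gives a consistent posterior if and only if $m=o(T^{4/3})$.*

Appendix A contains the proof. Sørbye and Rue (2014) stress that such hyperpriors should be adjusted to the grid, and the proposition shows when omitting the adjustment destroys consistency. With $\nu$ fixed, $m$ may grow at any rate.

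## 3 Bayesian Inference for Linear Functionals

Fix a predictor $j$ and a nonzero weighting function $\psi\in L^2[0,1]$. Let $L(\beta)=\int\psi\beta_j$, and put

$$U_T=\sqrt n\,\{L(b)-L(P_m\beta)\},\qquad V=\sigma^2\|\psi\|^2(A^{-1})_{jj}.$$

Here $V$ is the efficient variance under independent Gaussian errors.

The *Bernstein–von Mises (BvM) property* holds at $\beta$ if there are $\Delta_T$, depending on the data and $\beta$, with two properties. First, $\Delta_T\Rightarrow\mathcal N(0,V)$. Second, the posterior law of $U_T-\Delta_T$ converges weakly to $\mathcal N(0,V)$, in probability. Equal-tailed credible intervals then have exact asymptotic coverage and efficient length.

The target $L(P_m\beta)$ is the summary of the binned coefficients. It differs from $L(\beta)$ by at most $\omega(\psi,1/m)\|\beta-P_m\beta\|$. This is $o(T^{-1/2})$ when $m\ge cT$ and $\omega(\psi,h)=O(\sqrt h)$.

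### 3.1 A Necessary and Sufficient Condition

The negative results require frequencies above $K$ to be present in the regression. They use the growth condition

$$K=O(T^\alpha)\quad\text{and}\quad m\ge T^{\alpha'}\text{ for large }T,\qquad\text{for some }\alpha<\alpha'<1.\tag{M}$$

The unscaled prior satisfies (M) when $m\asymp T^\theta$ with $1/2<\theta<4/3$. A cubic prior with fixed $\nu$ satisfies it whenever $m\ge T^\theta$ for some $\theta>1/5$.

A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, a residual subset of a Banach space is dense.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $K=o(T)$, and consider the condition*

$$\lim_{h\downarrow0}\int_{h^2}^h\frac{\omega(\psi,x)}{x^{3/2}}\,dx=0.\tag{S}$$

1. *If (S) holds, the BvM property holds at every $\beta\in H$. It also holds along every convergent sequence $\beta_T$, so coverage converges uniformly on compact subsets of $H$.*
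2. *If (S) fails and (M) holds, the BvM property fails on a residual subset of $H$.*

The proof is in Appendix B. Condition (S) is a weaker form of the Bernstein–Szász condition $\int_0^1\omega(\psi,x)x^{-3/2}dx<\infty$ for absolute convergence of a Fourier series. For example, a weight with $\omega(\psi,h)\asymp\sqrt h/\log^p(1/h)$ satisfies (S) exactly when $p>1$.

To see where the condition comes from, consider the frequencies near $2^l$, above $\kappa_j$. Fitting them costs about $2^l$ in log marginal likelihood. The posterior can therefore ignore a signal of norm about $(2^l/T)^{1/2}$ there, but not a larger one. If that signal is aligned with $\psi$, it shifts $U_T$ by up to $2^{l/2}\omega(\psi,2^{-l})$. Such signals can be ignored simultaneously at all dyadic frequencies between two powers of $T$, and the shifts add up to the integral in (S).

### 3.2 Weights with a Jump

Call $\psi$ a *jump weight* if $\omega(\psi,h)\asymp\sqrt h$ as $h\downarrow0$. Every function of bounded variation with an interior jump is a jump weight. For the pinned modulus, so is every function of bounded variation with $\psi(0+)\ne0$. We write $\mathbb P^*$ for the joint law of the data and one posterior draw.

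**Theorem 2.** *Let Assumptions 1 and 2 and condition (M) hold, and let $\psi$ be a jump weight. There are constants $0<c<C$, not depending on $\beta$, with the following properties.*

1. *For every $\beta\in H$, $\mathbb P^*(|U_T|\le C\log T)\to1$.*
2. *For every $\beta$ in a residual subset of $H$, there is a subsequence along which $\mathbb P^*(U_T\le-c\log T)\to1$. Along it, the coverage of equal-tailed and of shortest credible intervals of any fixed level tends to zero.*

For cubic penalties we can say how smooth the offending profiles may be. Let $\mathcal W^2$ be the functions in $H$ with two square-integrable derivatives, subject to $\beta(0)=\beta'(0)=0$ in the pinned case. For $0\le r\le2$, let $\mathcal W^r$ be the interpolation space $[H,\mathcal W^2]_{r/2}$. This is the usual Sobolev space of order $r$ in the free case, and also in the pinned case when $r<1/2$.

**Theorem 3.** *In the setting of Theorem 2, take either cubic penalty and suppose that $K\asymp T^\alpha$, with $\alpha$ as in (M). Put $r^*=(1-\alpha)/(2\alpha)$.*

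1. *If $r^*\le r\le2$, the BvM property holds at every $\beta\in\mathcal W^r$.*
2. *If $0\le r<r^*$, the conclusion of Theorem 2(2) holds on a residual subset of $\mathcal W^r$.*

Both theorems are proved in Appendix C. With $\nu$ fixed, $\alpha=1/5$ and $r^*=2$. Under the unscaled prior with $m=2T$, $\alpha=4/5$ and $r^*=1/8$, so every profile of bounded variation is covered.

This protection comes from forced undersmoothing. For $m=2T$ and their smooth design, Zhou, Chan and Zhu report average effective degrees of freedom of 35.5 at $T=100$ and 61.3 at $T=200$. The ratio, 1.72, is close to the factor $2^{4/5}\approx1.74$ by which $K$ grows.

### 3.3 Implications for Timing Measures

Table 1 applies the criterion to the three measures in their survey application.

**Table 1.** Does the weighting function satisfy (S)?

| Measure | $\psi(s)$ | Pinned penalty | Free penalty |
|---|---|---|---|
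| Total effect | $1$ | No | Yes |
| End-of-quarter tilt | $1-s$ | No | Yes |
| Late-quarter effect | $\mathbf 1\{s\le1/3\}$ | No | No |

Freeing the boundary repairs the first two measures. No change in $q$ repairs the third. One can instead enlarge the prior in the direction of the weight, a device used in other models by Yang et al. (2015) and Ray and van der Vaart (2020).

**Corollary 1.** *Let Assumptions 1 and 2 hold with $K=o(T)$, and let $\psi\in L^2[0,1]$ be nonzero. Add $\zeta_iP_m\psi$ to each $b_i$ in the prior, with independent standard normal $\zeta_1,\dots,\zeta_J$. Then the BvM property for $\psi$ holds at every $\beta\in H$.*

The proof is in Appendix D.

## 4 Concluding Remarks and Future Research

In the Brownian U-MIDAS model, and under the growth conditions above, one integral determines whether a hierarchical smoothing prior gives exact and efficient inference on a summary at every lag profile. Weights that are smooth relative to the penalty need no assumption on the profile. Weights with a jump need either a smoothness assumption, which we have quantified for cubic penalties, or a change in the prior.

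The proofs use Gaussian regressors that are independent across periods. Overlapping windows, stochastic volatility and persistent predictors in levels are not covered. It would also be useful to find the leading constant in the $\log T$ displacement.

# Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $T$ or $m$. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors of $\mathbb R^J$, and $\phi_v$ for the $\mathcal N(0,vI_n)$ density. Orders in probability under $\mathbb P^*$ are $o_*$ and $O_*$. Put $z(f)=Zf/\sqrt n$. The *block* $f_{[l]}$ is the projection of $f$ onto the $\varphi_k$ with $2^l\le k<2^{l+1}$.

A sequence of true profiles $\beta_T$ is *regular* if it is bounded and $\lim_k\limsup_T\|\beta_T-\Pi_k\beta_T\|=0$. Convergent sequences are regular by Assumption 2(2). Put $\beta_m=P_m\beta_T$ and $g=b-\beta_m$. Then

$$y=Z\beta_m+\tilde u,\qquad\tilde u=u+Z(\beta_T-\beta_m).$$

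Since $\beta_T-\beta_m$ is $A$-orthogonal to $H_m$, the vector $\tilde u$ is independent of the observed regressors. For a regular sequence, $|\tilde u|^2/n\to\sigma^2$ in probability. Lemmas 2–6 assume Assumptions 1 and 2, $K=o(n)$, and a regular sequence. We often use

$$K\ge cn^{1/(2q+1)},\qquad\nu/\rho_j=K(K/\kappa_j)^{2q}.$$

## A Proof of Proposition 1

Both moduli satisfy $\omega(f,2h)\le2\omega(f,h)$ and $\|f-P_Nf\|\le\omega(f,1/N)$. The second bound follows by writing the variance on a bin as a double integral of squared differences. Two lemmas precede the proof.

**Lemma 1.** *Both cubic penalties satisfy parts 1–3 of Assumption 2 with $q=2$.*

*Proof.* Each second-difference form differs by a form of rank at most four from the circular one, whose eigenvalues are $16\sin^4(\pi i/m)$. Also $c\|f\|\le\|f\|_{\rm pen}\le Cm^2\|f\|$. Weyl's inequalities give $\lambda_k\asymp k^{-4}$.

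In the pinned case, let $S$ shift a step function by one bin, inserting a zero, and let $D=m(I-S)$. Then $\|f\|_{\rm pen}\asymp\|D^2f\|$. Put $r=\lfloor m/k\rfloor$ and $M=r^{-1}\sum_{i=0}^{r-1}S^i$, so that $DM=(m/r)(I-S^r)$. The function $\tilde f=M^2P_mf$ satisfies

$$\|f-\tilde f\|\le3\omega(f,1/k),\qquad\|D^2\tilde f\|\le Ck^2\omega(f,1/k).$$

Part 2 follows from $\|\tilde f-\Pi_k\tilde f\|\le Ck^{-2}\|\tilde f\|_{\rm pen}$. If $f=\Pi_kf$, then $\|D^2f\|\le Ck^2\|f\|$, and

$$\|Df\|\le\|DMf\|+\|(I-M)Df\|\le Ck\|f\|+\|D^2f\|/k\le Ck\|f\|.$$

For $h\ge1/m$, a shift by at most $h$ changes $f$ by at most $2h\|Df\|$. This gives part 3.

In the free case, prove part 2 in the same way after reflecting $f$ at zero. Reflection increases the modulus by a bounded factor, and bounded $k$ is trivial. For part 3, take one-sided averages of $\lceil m/(4k)\rceil$ terms, directed toward the midpoint. □

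**Lemma 2.** *The quantities $|v-\sigma^2|$, $\|g\|$, $|Zg|/\sqrt n$ and $\min(m,\kappa_j)/n$ are all $o_*(1)$.*

*Proof.* We first bound the prior mass near the truth. The event $\{K\le\kappa_j\le2K\text{ for all }j\}$ has prior probability at least $e^{-CK}$. On it, the coefficients of $b_j$ with $k\le\kappa_j$ all lie within $n^{-1/2}$ of zero with probability at least $\prod_{k\le\kappa_j}c(k/\kappa_j)^q\ge e^{-CK}$. The other coefficients have total variance $O(K/n)$.

For fixed $k$, recentering a ball at $\Pi_k\beta_T$ multiplies its probability by at least $\exp(-C\sum_j1/\rho_j)\ge e^{-CK}$. Hence every neighborhood of $(\beta_m,\sigma^2)$ of fixed radius has prior mass $e^{-o(n)}$.

Put $\ell(x)=n^{-1}\log\phi_x(\tilde u)$. Apply Jensen's inequality on these neighborhoods, using $\mathbb E|Zg|^2=n\|g\|_A^2$. The marginal likelihood is then at least $\exp\{n\ell(\sigma^2)-o_P(n)\}$. On the other hand, for fixed $(b,v)$,

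$$\mathbb E[\phi_v(\tilde u-Zg)\mid\tilde u]=\exp\{n\ell(v+\|g\|_A^2)\},$$

and $\ell$ is maximized at $|\tilde u|^2/n$. Markov's inequality has two consequences. Sets of prior probability at most $e^{-cn}$ are negligible under $\mathbb P^*$, and

$$v+\|g\|_A^2=\sigma^2+o_*(1).\tag{1}$$

In particular, $\|b\|\le R$ with probability tending to one, for some constant $R$.

Fix $\epsilon>0$. If $\min(m,\kappa_j)>\epsilon n$, take $d=\lceil\epsilon'n\rceil$ with $\epsilon'<\epsilon$. Under the prior, $\|b_j\|^2\ge c\epsilon^{2q}(\epsilon')^{1-2q}\chi_d^2/d$. For small $\epsilon'$, the event $\|b_j\|\le R$ is therefore exponentially unlikely. This proves the claim about $\kappa_j$.

Now take $d=\min(m,\lceil\epsilon n\rceil)$. When all $\min(m,\kappa_j)\le\epsilon n$, a chi-square bound gives $\|b-\Pi_db\|^2\le C\epsilon$ outside a set of prior probability $e^{-cn}$. Let $E$ be spanned by $\beta_m$ and the range of $\Pi_d$. Let $g'$ be the part of $g$ that is $A$-orthogonal to $E$, so that $\|g'\|_A^2\le C\epsilon$. Averaging over the regressors orthogonal to $E$ gives

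$$\mathbb E\big[\phi_v(\tilde u-Zg)\mid\tilde u,Z|_E\big]\le\phi_{v+\|g'\|_A^2}(\tilde u^\perp),$$

where $\tilde u^\perp$ is the residual from projecting $\tilde u$ onto $Z(E)$. This subspace is uniformly distributed, so $|\tilde u^\perp|^2\ge(1-2J\epsilon)|\tilde u|^2$ with probability tending to one.

If $v\le\sigma^2-\epsilon_1$ and $\epsilon$ is small relative to $\epsilon_1$, the last bound is at most $\exp\{n\ell(\sigma^2)-cn\}$. Thus $v\ge\sigma^2-o_*(1)$. By (1), $v\to\sigma^2$ and $\|g\|\to0$.

Finally, consider the set where $v\ge\sigma^2/2$, $\|g\|_A\le\epsilon'$ and $|Zg|>\epsilon\sqrt n$. Its integrated likelihood has expectation at most $(\pi\sigma^2)^{-n/2}\,\mathbb P\{\chi_n^2>n(\epsilon/\epsilon')^2\}$. For small $\epsilon'$, this is exponentially smaller than the marginal likelihood. □

*Proof of Proposition 1.* Part 1 follows from Lemma 2. For part 2, fix $j$ and condition on the data, on $v$, and on $(b_i,\rho_i)$ for $i\ne j$. Define

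$$y_j=v^{-1/2}\Big(y-\sum_{i\ne j}Z(b_ie_i)\Big),\qquad G_j=\frac nv\sum_k\lambda_kz(\varphi_ke_j)z(\varphi_ke_j)^\top,$$

$$Q(\rho)=y_j^\top(I+\rho G_j)^{-1}y_j,\qquad D(\rho)=\log\det(I+\rho G_j).$$

With $b_j$ integrated out, the conditional posterior density of $\log\rho_j$ is

$$\pi(\rho)\propto\rho^{-a}\exp\{-Q(\rho)/2-D(\rho)/2-\nu/\rho\}.\tag{2}$$

The function $Q$ is nonincreasing and $D'(\rho)\le n/\rho$. Hence $\rho_j$ stochastically dominates $\mathcal{IG}(a+n/2,\nu)$, and $\rho_j\ge\nu/n$ with probability tending to one.

Given $\rho_j$, the precision of $b_j$ is its prior precision plus a matrix of rank at most $n$. At least $n$ eigenvalues of its covariance are therefore at least $\rho_j\lambda_{2n}\ge c\nu n^{-1-2q}$. By Anderson's inequality, a ball of radius $x$ has conditional probability at most $\mathbb P(c\nu n^{-1-2q}\chi_n^2\le x^2)$. This proves part 2.

For the unscaled prior, $K=o(T)$ is equivalent to $m=o(T^{4/3})$. If this fails, part 2 applies along a subsequence with a radius bounded away from zero. □

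## B Proof of Theorem 1

For a scalar step function $f$, define

$$\mathcal B(f)=\sum_{l\ge0}\min\{1,(2^l/K)^{q-1/2}\}\,2^{l/2}\|f_{[l]}\|.$$

The first lemma bounds the signal that the posterior can leave unfitted. Let $\mathcal F_j$ be generated by the data, $v$, all the $\rho_i$, and the $b_i$ with $i\ne j$.

**Lemma 3.** *Let $f=f_T$ be a deterministic scalar step function. The following hold with $\mathbb P^*$-probability tending to one, with constants that do not depend on $\beta_T$.*

1. *$\kappa_j\ge cK$.*
2. *If $f=\Pi_{m\wedge n}f$, then $\big|\mathbb E[z(fe_j)^\top(Zb-y)\mid\mathcal F_j]\big|\le C\mathcal B(f)$.*
3. *$\mathbb E[n\langle f,b_j\rangle^2\mid\mathcal F_j]^{1/2}\le C\sum_l(\kappa_j/2^l)^{q+1/2}\,2^{l/2}\|f_{[l]}\|$.*

*Proof.* Use the notation of (2), drop the subscript on $G_j$, $\rho_j$ and $\kappa_j$, and restrict to $\sigma^2/2\le v\le2\sigma^2$. By Chebyshev's inequality, with probability tending to one, the sum of $|z(\varphi_ke_j)|^2$ over block $l$ is at most $C2^l$ for every $l$. Hadamard's inequality and concavity then give, for every $\rho$,

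$$D(\rho)\le\sum_l2^l\log\{1+C(\kappa/2^l)^{2q}\}\le C\kappa.\tag{3}$$

For each integer $i\ge1$, the ratio $\pi(2^i\rho)/\pi(\rho)$ has mean one under (2). Outside a set of conditional probability $1/n$, it is thus at most $ne^i$ for all $i$. Taking logarithms and using (3),

$$Q(\rho)-Q(2^i\rho)+\nu/\rho\le C\,2^{i/(2q)}\kappa+C(i+\log n).$$

For $i=1$ this gives $K(K/\kappa)^{2q}\le C(\kappa+\log n)$, which proves part 1. It follows that

$$Q(\rho)-Q(2^i\rho)\le C\,2^{i/(2q)}\kappa\qquad\text{for all }i\ge1.\tag{4}$$

Put $\varepsilon=(I+\rho G)^{-1}y_j$, and let $\bar b_j=\mathbb E[b_j\mid\mathcal F_j]$. Gaussian conditioning gives $\mathbb E[y-Zb\mid\mathcal F_j]=\sqrt v\,\varepsilon$. By diagonalizing $G$ and using (4),

$$\|\bar b_j\|_{\rm pen}^2/\rho=\rho\,\varepsilon^\top G\varepsilon\le2\{Q(\rho)-Q(2\rho)\}\le C\kappa.\tag{5}$$

Fix a nonzero block, and put $z=z(f_{[l]}e_j)$ and $s^2=v\|f_{[l]}\|_{\rm pen}^2/n$. The Cauchy–Schwarz inequality gives

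$$zz^\top\preceq s^2G,\qquad s^2/\rho\le C(2^l/\kappa)^{2q}\|f_{[l]}\|^2.\tag{6}$$

If $2^l\le\kappa$, then (5) and (6) yield $|z^\top\varepsilon|\le C\sqrt\kappa\,(2^l/\kappa)^q\|f_{[l]}\|$.

If $2^l>\kappa$, choose the least $i\ge1$ with $2^{i/(2q)}\kappa\ge2^l$, and put $\rho'=2^i\rho$. Then $(\rho'-\rho)G\succeq\rho'zz^\top/(2s^2)$. The Sherman–Morrison formula gives

$$Q(\rho)-Q(\rho')\ge\frac{(z^\top\varepsilon)^2}{2s^2/\rho'+|z|^2}.$$

In part 2 there are $O(\log n)$ blocks, so $|z|\le C\|f_{[l]}\|$ for all of them with probability tending to one. By (4), $|z^\top\varepsilon|\le C2^{l/2}\|f_{[l]}\|$. Summing over blocks and using $\kappa\ge cK$ proves part 2.

Given $\rho$, the prior standard deviation of $\sqrt n\langle f,b_j\rangle$ is at most $C\sum_l(\kappa/2^l)^q\|f_{[l]}\|$. The conditional posterior standard deviation is no larger. By (5) and Cauchy–Schwarz, the absolute conditional mean is at most $C\sqrt\kappa$ times this bound. This proves part 3. □

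The next lemma replaces a sample inner product by its population value, with no rate condition. It leaves out one direction of a Gaussian design, a standard device in high-dimensional regression that Sáenz and Sur (2026) apply to posteriors. Its proof uses only the conclusions of Lemma 2 and the independence of the prior from the data.

**Lemma 4.** *Let $e\in H_m$ be deterministic with $\|e\|_A=1$, and put $\vartheta=\sqrt n\langle e,g\rangle_A$. Then $z(e)^\top Zg=\vartheta+o_*(1+|\vartheta|)$.*

*Proof.* Write $z=z(e)$ and $g=\vartheta e/\sqrt n+g_\perp$. Put $\xi=z^\top\tilde u$ and $\delta=z^\top Zg_\perp$. Then $z^\top Zg=|z|^2\vartheta+\delta$ and $|z|^2\to1$, so it remains to bound $\delta$. The likelihood equals

$$\phi_v(\tilde u-Zg_\perp)\,e^F,\qquad F=\{\vartheta(\xi-\delta)-|z|^2\vartheta^2/2\}/v.$$

The vector $z\sim\mathcal N(0,I/n)$ is independent of $\tilde u$ and of the regressors that are $A$-orthogonal to $e$. For integers $M\ge1$, let

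$$S_M=\{M-1\le|\vartheta|<M,\ \ |Zg_\perp|\le\epsilon\sqrt n,\ \ v\ge\sigma^2/2\}.$$

By Lemma 2, their union has $\mathbb P^*$-probability tending to one. Discard those of prior probability zero.

Let $\mu_M$ be the probability measure proportional to $\mathbf 1_{S_M}\phi_v(\tilde u-Zg_\perp)$ times the prior. It does not depend on $z$. On $S_M$, the variable $\delta$ is conditionally centered normal with variance at most $\epsilon^2$. Hence

$$Y_M=\int e^{\delta^2/(4\epsilon^2)}d\mu_M\quad\text{satisfies}\quad\mathbb EY_M\le\sqrt2.$$

For $R\ge1$, with probability at least $1-C/R-o(1)$, we have $|\xi|\le R$, $|z|^2\le2$, and $Y_M\le RM^2$ for all $M$. On this event, $|F|\le C(M^2+R^2+\delta^2)$ on $S_M$. Jensen's inequality gives first $\int\delta^2d\mu_M\le4\epsilon^2\log Y_M$, and then $\int e^Fd\mu_M\ge e^{-C(M^2+R^2)}$.

For small $\epsilon$, the posterior probability of $S_M\cap\{|\delta|>\sqrt\epsilon M\}$ is consequently at most

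$$e^{C(M^2+R^2)}\int_{|\delta|>\sqrt\epsilon M}e^{C\delta^2}d\mu_M\le RM^2\exp\{C(M^2+R^2)-M^2/(8\epsilon)\}.$$

The sum over $M$ tends to zero as $\epsilon\downarrow0$. Letting $R\to\infty$ completes the proof. □

**Lemma 5.** *Let $f=\Pi_{m\wedge n}f$ be a bounded deterministic sequence of scalar step functions.*

1. *$\sqrt n\,|\langle f,g_j\rangle|\le C\mathcal B(f)+O_*(1)$.*
2. *If $f\to\psi$ and $\mathcal B(f)\to0$, the BvM property holds with $\sqrt n\langle f,g_j\rangle$ in place of $U_T$.*

*Proof.* Let $\mathbf z$ have columns $z_i=z(fe_i)$, $i\le J$. Put

$$Y=\mathbf z^\top(Zb-y),\qquad\xi=\mathbf z^\top\tilde u,\qquad\vartheta=\sqrt n\,A\textstyle\int fg.$$

Lemma 4 gives

$$Y+\xi=\vartheta+o_*(1+|\vartheta|).\tag{7}$$

Given the data and $(\rho_1,\dots,\rho_J,v)$, the vector $Y$ is normal with covariance

$$v\,\mathbf z^\top\Big\{I-\big(I+\textstyle\sum_i\rho_iG_i\big)^{-1}\Big\}\mathbf z=O_*(1).$$

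Under the same conditioning, $\mathbb E[Y_i\mid\mathcal F_i]$ is normal with the same mean as $Y_i$. A normal variable that lies in $[-x,x]$ with probability above $1/2$ has its mean in that interval. By Lemma 3(2), the mean of $Y$ is therefore bounded by $C\mathcal B(f)$ with probability tending to one. Since $\xi=O_P(1)$, part 1 follows from (7).

For part 2, split $f$ at a fixed frequency $k$. The first inequality in (6) applies equally to $\Pi_kf$, so

$$z_i^\top(I+\rho_iG_i)^{-1}z_i\le2\,|z((f-\Pi_kf)e_i)|^2+2v\|\Pi_kf\|_{\rm pen}^2/\kappa_i^{2q}.$$

Letting $T\to\infty$ and then $k\to\infty$ shows that the left side is $o_*(1)$. Thus the conditional covariance of $Y$ tends to $\sigma^2\|\psi\|^2A$, and its mean tends to zero.

Conditioning on $\tilde u$ shows that $\xi\Rightarrow\mathcal N(0,\sigma^2\|\psi\|^2A)$. Now use (7), with $\Delta_T=(A^{-1}\xi)_j$. □

The converse needs signals that the hyperparameter ignores. Szabó et al. (2015) use deceptive truths of this general kind for credible balls. Here the signal must stay hidden at many frequencies at once.

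**Lemma 6.** *There is $\eta>0$, not depending on $\beta_T$, with the following property. Suppose that $m/K\to\infty$ and $\beta_m=\beta^0+\gamma$ in $H_m$, where*

$$\|\beta^0\|_{\rm pen}^2=O(\nu),\qquad\|\gamma\|\to0,\qquad n\|\gamma_{[l]}\|^2\le\eta^22^l\ \text{ for all }l.$$

*Then $\max_j\kappa_j=O_*(K)$.*

*Proof.* Use the coordinates $\varphi_ke_i$. Let $\Lambda$ be the prior covariance of $b$ given $\rho=(\rho_1,\dots,\rho_J)$. Define

$$w=y-Z\beta^0,\qquad d=\min(m,\max_j\kappa_j),\qquad B=nA+\sigma^2\Lambda^{-1},$$

$$M_k=n\lambda_k\sigma^{-2}A^{1/2}\operatorname{diag}(\rho)A^{1/2},\qquad S_k=M_k(I+M_k)^{-1}.$$

Write $|x|_{B^{-1}}^2=x^\top B^{-1}x$. We have $\sum_k\operatorname{tr}S_k\le Cd$ and $B\succeq cB_d$, where $B_d$ is diagonal with entries $n\{1+(k/d)^{2q}\}$.

*The design.* Koltchinskii and Lounici (2017) prove the following bound. Take $n$ independent centered Gaussian vectors whose covariance has norm at most $C$ and trace at most $Cd$, with $1\le d\le n$. With probability at least $1-e^{-d}$, their sample covariance has operator-norm error at most $C'\sqrt{d/n}$.

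Apply this to the rows of $\sqrt nZB_d^{-1/2}$, for dyadic $d$. With probability tending to one, simultaneously for all $\rho$ with $\sqrt K\le d\le n$,

$$\pm(Z^\top Z-nA)\preceq C\sqrt{d/n}\;B.\tag{8}$$

*The score.* Since $w=\tilde u+Z\gamma$, we have $|w|^2/n\to\sigma^2$. If $\gamma\ne0$, replace the regressor in direction $\gamma/\|\gamma\|_A$ by an independent copy. The resulting design is independent of $w$. Comparing the two designs gives

$$Z^\top w=|w|A^{1/2}N+nA\gamma+O_P(\sqrt n),\tag{9}$$

where $N=(N_k)$ consists of independent standard normal vectors in $\mathbb R^J$, and the remainder is measured in Euclidean norm. For $\gamma=0$ this is immediate.

The matrices $S_k$ decrease in $k$. By the strong law, $\sum_{i\le k}N_iN_i^\top\preceq\{(1+\epsilon)k+O_P(1)\}I$ for all $k$. Summation by parts gives, uniformly in $\rho$,

$$n\,|A^{1/2}N|_{B^{-1}}^2=\sum_kN_k^\top S_kN_k\le(1+\epsilon)\sum_k\operatorname{tr}S_k+O_P(1).\tag{10}$$

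The block bounds on $\gamma$ give

$$|nA\gamma|_{B^{-1}}^2\le C\eta^2\sum_l\frac{2^l}{1+(2^l/d)^{2q}}\le C\eta^2d.\tag{11}$$

*The marginal likelihood.* Given $(\rho,v)$, it satisfies

$$2\log\frac{p(y\mid\rho,v)}{\phi_v(w)}=\frac{|w|^2}v-\min_f\Big\{\frac{|w-Zf|^2}v+(\beta^0+f)^\top\Lambda^{-1}(\beta^0+f)\Big\}-\mathcal D,$$

where $\mathcal D=\log\det(I+\Lambda^{1/2}Z^\top Z\Lambda^{1/2}/v)$. By Lemmas 2 and 3, we may restrict to $|v-\sigma^2|\le\epsilon$, $d\le\epsilon n$ and $\min_j\kappa_j\ge cK$. Then $\beta^{0\top}\Lambda^{-1}\beta^0=O(K)$. Below, $o_\epsilon(1)$ denotes a constant that tends to zero with $\epsilon$.

The penalty term is at least $(1-\epsilon)f^\top\Lambda^{-1}f-O(K/\epsilon)$. Minimizing over $f$ and using (8)–(11), the first two terms on the right total at most

$$\sum_k\operatorname{tr}S_k+\{C\eta+o_\epsilon(1)+o_P(1)\}d+O(K/\epsilon).$$

To bound $\mathcal D$ from below, restrict the determinant to frequencies $k\le\epsilon^{-1/4}d$ and apply (8). The loss is at most $C\epsilon^{1/4}d$. The omitted frequencies satisfy $\sum\operatorname{tr}M_k\le C\epsilon^{(2q-1)/4}d$. Hence

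$$\mathcal D\ge\sum_k\log\det(I+M_k)-o_\epsilon(1)d.$$

Each difference $\log\det(I+M_k)-\operatorname{tr}S_k$ is nonnegative. For $k\le d$ it is bounded away from zero, because $M_k$ has an eigenvalue bounded away from zero. Choosing $\eta$ and $\epsilon$ small, we obtain

$$\log\{p(y\mid\rho,v)/\phi_v(w)\}\le-cd+O(K).$$

When all $\kappa_j\in[K,2K]$, taking $f=0$ and arguing as in (3) bounds the same logarithm below by $-O(K)$. That event has prior probability at least $e^{-CK}$. Comparing the two bounds at each $v$ shows that $\mathbb P^*(d>RK)\to0$ for large $R$. Since $m/K\to\infty$, the lemma follows. □

Under (M), define

$$\mathcal L_T=\{l:K\log n\le2^l\le n^{\alpha'}\},\qquad\psi^\circ=\sum_{l\in\mathcal L_T}\psi_{[l]},\qquad\Gamma_T=\sum_{l\in\mathcal L_T}2^{l/2}\|\psi_{[l]}\|.$$

**Lemma 7.** *Let Assumption 2 and (M) hold. If $\Gamma_T\to0$, then (S) holds. If $\psi$ is a jump weight, then $\Gamma_T\ge c\log n$ for large $T$.*

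*Proof.* Write $\psi=\psi^-+\psi^\circ+\psi^+$, where $\psi^-$ collects the blocks below $\mathcal L_T$. Then $\psi^+=\psi-\Pi_k\psi$ with $k\asymp n^{\alpha'}$. Choose $\alpha<\alpha_1<\alpha_2<\alpha_3<\alpha'$, and let $I_T=[n^{-\alpha_3},n^{-\alpha_2}]$. For large $T$, the frequencies in $\psi^-$ are at most $n^{\alpha_1}$. Each interval $[h^2,h]$ with small $h$ is covered by a bounded number of the $I_T$.

Suppose first that $\omega(\psi,h)=O(h^p)$ for some $0<p\le1/2$. For $h\in I_T$, parts 2 and 3 of Assumption 2 give

$$\omega(\psi^-,h)\le Chn^{\alpha_1(1-p)},\qquad\omega(\psi^+,h)\le Cn^{-\alpha'p}.$$

With $\delta=\min(\alpha_2-\alpha_1,\alpha'-\alpha_3)$, it follows that

$$\omega(\psi,h)\le Ch^{p(1+\delta)}+C\sum_{l\in\mathcal L_T}\min(1,2^lh)\|\psi_{[l]}\|,\qquad h\in I_T.\tag{12}$$

For $p=1/2$, integration yields

$$\int_{I_T}\omega(\psi,h)h^{-3/2}dh\le o(1)+C\Gamma_T.\tag{13}$$

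This proves the claim about jump weights.

Now let $\Gamma_T\to0$. The sum in (12) is at most $\sqrt h\,\Gamma_T$, so (12) improves any positive exponent $p$ to $\min\{p(1+\delta),1/2\}$. After finitely many steps we reach $p=1/2$, and (13) gives (S). It remains to find one positive exponent.

A step function $f$ on $2N$ bins satisfies $\omega(f,h)\le C\min(1,\sqrt{Nh})\|f\|$. Hence the operator norms obey

$$\|P_{2N}(I-\Pi_k)\|=\|(I-\Pi_k)P_{2N}\|\le C\sqrt{N/k}.$$

For dyadic $N$, choose $T$ with $1/N\in I_T$. Treating the three parts of $\psi$ in turn,

$$\|(P_{2N}-P_N)\psi\|\le Cn^{\alpha_1}/N+K^{-1/2}\Gamma_T+C\sqrt{N/k}\le CN^{-p}$$

for some $p\in(0,1/2)$. Summing the moduli of these differences over dyadic $N$ gives $\omega(\psi,h)=O(h^p)$. □

*Proof of Theorem 1.* Assume (S). Then $\omega(\psi,h)=o(\sqrt h)$. Take $f=\Pi_{m\wedge n}\psi$. If $m\le n$, then $U_T=\sqrt n\langle f,g_j\rangle$. Otherwise the difference is at most $C\sqrt n\,\omega(\psi,1/n)\|g\|=o_*(1)$.

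By Assumption 2, $2^{l/2}\|f_{[l]}\|\le C2^{l/2}\omega(\psi,2^{-l})$, which is bounded in $l$. The blocks with $2^l\le\sqrt K$ therefore contribute $o(1)$ to $\mathcal B(f)$. The others contribute at most

$$C\int_{1/n}^{2/\sqrt K}\omega(\psi,x)x^{-3/2}dx.$$

Since $K$ exceeds a positive power of $n$, this range is covered by a bounded number of intervals $[h^2,h]$ with $h\to0$. Thus $\mathcal B(f)\to0$, and Lemma 5(2) proves part 1.

For part 2 we use a category argument, in the tradition of Freedman (1965). By Lemma 7, $\Gamma_T\ge c_0>0$ along a subsequence. Take $\eta$ from Lemma 6. Choose $\epsilon>0$ so small that two variables $U,U'$, whose laws are both within bounded-Lipschitz distance $\epsilon$ of $\mathcal N(0,2V)$, cannot satisfy $\mathbb P(U'\ge U+\eta c_0)\ge1-\epsilon$.

Let $F_N$ be the set of $\beta$ for which the $\mathbb P^*$-law of $U_T$ is within $\epsilon$ of $\mathcal N(0,2V)$ for all $T\ge N$. Every $\beta$ with the BvM property belongs to some $F_N$. For fixed $T$, the response is continuous in probability in $\beta$, and the posterior is continuous in total variation in $y$. Hence the law of $U_T$ is weakly continuous in $\beta$, and $F_N$ is closed.

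Suppose that $F_N$ contains a ball with center $\beta^*$. Choose a fixed $k$ such that $\beta^0=\Pi_k\beta^*$ lies within half its radius of $\beta^*$ for all large $T$. Omitting zero blocks, set

$$\gamma_T=\frac\eta{\sqrt n}\sum_{l\in\mathcal L_T}2^{l/2}\frac{\psi_{[l]}}{\|\psi_{[l]}\|}\,e_j.\tag{14}$$

Since $\|\gamma_T\|^2=O(n^{\alpha'-1})$, both $\beta^0+\gamma_T$ and $\beta^0-\gamma_T$ eventually belong to $F_N$.

Take $\beta^0+\gamma_T$ as the truth. Lemma 6 gives $\kappa_j=O_*(K)$, so Lemma 3(3) gives $\sqrt n\langle\psi^\circ,b_j\rangle=o_*(\Gamma_T)$. Therefore

$$\sqrt n\langle\psi^\circ,g_j\rangle=-\{\eta+o_*(1)\}\Gamma_T.$$

Reverse the signs of all coordinates in the blocks $\mathcal L_T$, for every predictor. This preserves the prior and the law of the design, and it sends the truth to $\beta^0-\gamma_T$. Consequently

$$U'_T=U_T-2\sqrt n\langle\psi^\circ,g_j\rangle$$

has the law that $U_T$ has under $\beta^0-\gamma_T$. Both laws are within $\epsilon$ of $\mathcal N(0,2V)$. Yet $U'_T\ge U_T+\eta c_0$ with probability tending to one along the subsequence, a contradiction. Each $F_N$ is therefore nowhere dense. □

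## C Proofs of Theorems 2 and 3

For a jump weight, $2^{l/2}\|\psi_{[l]}\|\le C$ and $\|\psi-\Pi_k\psi\|\le Ck^{-1/2}$.

*Proof of Theorem 2.* For $f=\Pi_{m\wedge n}\psi$ we have $\mathcal B(f)\le C\log n$ and, as before, $U_T=\sqrt n\langle f,g_j\rangle+o_*(1)$. Lemma 5(1) proves part 1.

For part 2, consider any regular sequence with $\beta_m=\beta^0+\gamma_T$, where $\|\beta^0\|_{\rm pen}=O(1)$ and $\gamma_T$ is given by (14). By Lemma 6, $\kappa_j=O_*(K)$.

The blocks of $\psi$ below $\mathcal L_T$ contribute $O_*(\log\log n)$ to $U_T$, by Lemma 5(1). Let $\tilde\psi$ be the sum of all other blocks. Lemma 3(3) gives $\sqrt n\langle\tilde\psi,b_j\rangle=o_*(1)$. Moreover,

$$\sqrt n\,|\langle\tilde\psi,\beta_j^0\rangle|\le C\sqrt n\,(K\log n)^{-q-1/2}\to0,\qquad\sqrt n\langle\tilde\psi,\gamma_{T,j}\rangle=\eta\Gamma_T.$$

Since $\Gamma_T\ge c\log n$ by Lemma 7,

$$\mathbb P^*\big(|U_T+\eta\Gamma_T|<\eta\Gamma_T/4\big)\to1.\tag{15}$$

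Let $O_N$ be the set of $\beta$ for which the probability in (15) exceeds $1-1/N$ for some $T\ge N$. It is open, by weak continuity of the law of $U_T$. It is dense, because (15) applies to $\Pi_k\beta^*+\gamma_T$ for every $\beta^*$ and every fixed $k$.

Each $\beta$ in the residual set $\bigcap_NO_N$ satisfies (15) along a subsequence. Any fixed posterior quantile of $U_T$ is then negative with probability tending to one. A shortest credible interval meets the interval in (15) and has length at most $\eta\Gamma_T/2$, so it also excludes zero. □

**Lemma 8.** *For either cubic penalty and $0\le r\le2$, the following hold.*

1. *If $\beta\in\mathcal W^r$, then $\|\Pi_k\beta\|_{\rm pen}\le Ck^{2-r}$, and $\sup_{m\ge k}k^r\|P_m\beta-\Pi_k\beta\|\to0$ as $k\to\infty$.*
2. *There is a linear map $\mathcal I:H_m\to\mathcal W^2$ with $P_m\mathcal If=f$ and $\|\mathcal If_{[l]}\|_{\mathcal W^r}\le C2^{lr}\|f_{[l]}\|$.*

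*Proof.* Second differences of bin averages are $m^{-2}$ times local averages of $\beta''$. Hence $\|P_m\beta\|_{\rm pen}\le C\|\beta\|_{\mathcal W^2}$. Interpolating between $r=0$ and $r=2$ gives the first bound, and also $k^r\|P_m\beta-\Pi_k\beta\|\le C\|\beta\|_{\mathcal W^r}$.

The functions in $\mathcal W^2$ with $\beta''\in C_c^\infty(0,1)$ are dense in $\mathcal W^r$. For them, and for large $m$, the penalty operator applied to $P_m\beta$ has no boundary terms and is bounded in norm. Thus $\sum_k\lambda_k^{-2}|\langle\beta,\varphi_k\rangle|^2=O(1)$, and $\|P_m\beta-\Pi_k\beta\|=O(k^{-4})$. Density completes part 1.

For part 2, extend $f$ affinely by one value at each end. Form the quadratic B-spline series with these coefficients, each spline centered on its bin. In the pinned case, set the first two coefficients of the series to zero. Then add on each bin a multiple of a fixed rescaled smooth bump, chosen to restore the bin average.

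These multiples are bounded by the neighboring second differences of $f$, and by $|f_1|+|f_2|$ at a pinned end. The resulting map satisfies $\|\mathcal If\|\le C\|f\|$ and $\|\mathcal If\|_{\mathcal W^2}\le C\|f\|_{\rm pen}$. Interpolation gives the claim. □

*Proof of Theorem 3.* Suppose first that $r<r^*$, that is, $\alpha(2r+1)<1$. Reduce $\alpha'$ in (M) until $\alpha'(2r+1)<1$. By Lemma 8(2),

$$\|\mathcal I\gamma_T\|_{\mathcal W^r}\le Cn^{\alpha'(r+1/2)-1/2}\to0.$$

For every $\beta^*\in\mathcal W^2$, the sequence $\beta^*+\mathcal I\gamma_T$ satisfies (15). The sets $O_N\cap\mathcal W^r$ are therefore open and dense in $\mathcal W^r$. This proves part 2.

For part 1 it suffices to take $r=r^*$, so that $n\asymp K^{2r+1}$. Fix $R\ge1$, and put

$$k=\lceil K/R\rceil,\qquad\tilde\psi=P_m\psi-\Pi_k\psi,\qquad\beta^0=\Pi_k\beta,\qquad\gamma=\beta_m-\beta^0.$$

Then $\|\tilde\psi\|^2=O(1/K)$. Lemma 8(1) gives $n\|\gamma\|^2=o(K)$ and $\|\beta^0\|_{\rm pen}^2=O(\nu)$. Since $\gamma$ has no frequencies below $k$, Lemma 6 applies. We use the notation of its proof to show that

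$$\sqrt n\langle\tilde\psi,g_j\rangle=o_*(1).\tag{16}$$

The term $\sqrt n\langle\tilde\psi,\gamma_j\rangle$ is $o(1)$. Given the data and $(\rho,v)$, the vector $b-\beta^0$ has mean $\hat B^{-1}x$ and covariance $v\hat B^{-1}$, where

$$\hat B=Z^\top Z+v\Lambda^{-1},\qquad x=Z^\top w-v\Lambda^{-1}\beta^0.$$

By (8), $B^{-1/2}\hat BB^{-1/2}=I+o_*(1)$ in operator norm. By (9) and (10), $|x|_{B^{-1}}=O_*(\sqrt K)$, while $|\sqrt n\tilde\psi e_j|_{B^{-1}}=O(K^{-1/2})$. The conditional variance in (16) therefore vanishes, and we may replace $\hat B$ by $B$ in the conditional mean.

After this replacement, $\beta^0$ contributes zero, since its frequencies are disjoint from those of $\tilde\psi$. The last two terms of (9) contribute $o_*(1)$. What remains is

$$\frac{|w|}{\sqrt n}\sum_i\langle\tilde\psi,\varphi_i\rangle\,e_j^\top A^{-1/2}S_iN_i.$$

The $S_i$ decrease and lie between $0$ and $I$. Summation by parts and Doob's maximal inequality bound this expression by $O_P(\|\tilde\psi\|)$, uniformly in $\rho$. This proves (16).

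Since (16) holds for every fixed $R$, it also holds when $R\to\infty$ slowly enough. Then $\Pi_k\psi\to\psi$ and $\mathcal B(\Pi_k\psi)\le CR^{-3/2}\to0$. Lemma 5(2) completes the proof. □

## D Proof of Corollary 1

*Proof.* Lemma 2 extends to the enlarged prior, with three changes in its proof. The prior mass bound loses a constant factor. The bound on the prior probability of $\|b_j\|\le R$ holds conditionally on $\zeta$, by Anderson's inequality. The space $E$ is enlarged by the $J$ added directions.

Lemma 4 therefore applies. Also $\zeta=o_*(\sqrt n)$, because $\{|\zeta|>\epsilon\sqrt n\}$ has exponentially small prior probability.

Define $\mathbf z$, $Y$ and $\xi$ as in Lemma 5, with $f=P_m\psi$. Given the data and all other parameters, $\zeta$ is normal with precision $n\mathbf z^\top\mathbf z/v+I$. The score of this normal law is $-\sqrt nY/v-\zeta$, so

$$Y+v\zeta/\sqrt n\sim\mathcal N\big(0,\ v\,\mathbf z^\top\mathbf z+v^2I/n\big).$$

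Thus the posterior law of $Y$ tends to $\mathcal N(0,\sigma^2\|\psi\|^2A)$. Equation (7) gives the BvM property, with $\Delta_T=(A^{-1}\xi)_j$. □
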